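# A Simpler Proof of the Optimal Regret Lower Bounds in Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players with $m$ and $n$ actions repeatedly play an unknown zero-sum game. Tsuchiya (2026a) showed that every deterministic learning dynamic can be forced to incur regret $\Omega(\sqrt{\log m\log n})$ over a wide range of $m$ and $n$, which matches optimistic Hedge. We give a simpler proof of both main theorems of that paper, under the same hypotheses and with equal or better constants. We keep the adaptive construction of the payoff matrix and replace its two technical components. For the rows, a knockout tournament compares four numbers at a time, so there is no linear system to solve and no set of surviving coordinates to estimate. For the columns, the comparator is read off from sums of orthogonal vectors, which the Pythagorean theorem bounds. This removes the multiplicative update together with its step sizes and potential function.

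## 1 Introduction

In a repeated matrix game, two players with $m$ and $n$ actions choose mixed strategies for $T$ rounds. They do not know the payoff matrix, and after each round they learn how each of their actions would have performed. The sum of their regrets, divided by $T$, is the duality gap of their average strategies, so small regret means fast convergence to equilibrium (Freund and Schapire, 1999).

When both players run optimistic Hedge, their regrets are $O(\log(mn))$ for every horizon (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Tuning the learning rates to both $m$ and $n$ gives $O(\sqrt{\log m\log n})$ (Tsuchiya, 2025).

Tsuchiya (2026a) proved matching lower bounds for all deterministic dynamics. That proof builds the matrix from vectors $u_t$ and $v_t$ that are orthogonal to the strategies played so far, and most of its work goes into two recursions. The first finds $u_t$ by solving $t$ linear constraints on a shrinking set of coordinates, and estimates how many coordinates survive. The second finds $v_t$ jointly with a multiplicatively updated comparator. There, a bound on the norm of the comparator controls the next step size, and that step size, together with a choice of sign, controls the next norm. We ask:

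> *Can the optimal lower bounds be proved without these two recursions?*

**Contributions of this paper.** We show that they can, using two observations.

1. *Rescaling a block of coordinates preserves its orthogonality to earlier strategies.* Hence only the newest strategy needs attention. We merge blocks four at a time. The block with the smallest inner product in absolute value is left unchanged, and each of the other three is rescaled to cancel one third of that inner product (Lemma 2). A coordinate that changes shrinks by a factor of at least three, which keeps the payoffs bounded. This alone gives the bound $\Omega(\min\{T,\log\min\{m,n\}\})$.

2. *A walk in the plane whose every step is perpendicular to its current position stays within distance $\sqrt b$ of the origin for $b$ steps of length at most one.* This holds whatever the signs and lengths of the steps, so these remain free to satisfy linear constraints. We obtain orthogonal vectors whose sum is bounded in every coordinate, and such sums define the comparator directly (Lemma 3). No comparator is maintained during the play.

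The proof is self-contained apart from the textbook description of a vertex of a polytope, which is used once.

**Related work.** Daskalakis et al. (2011) proved an $\Omega(1/T)$ lower bound on the convergence rate that does not grow with $m$ and $n$. Apart from improved constants, the lower bounds proved here are due to Tsuchiya (2026a). An extended version (Tsuchiya, 2026b) keeps the same two recursions, states the lower bound for all $m,n,T$, and adds matching upper bounds. We recover that lower bound in Corollary 2 and do not revisit the upper bounds.

The framework of Section 4 is taken from Tsuchiya (2026a), as are the increment $(u_t-u_{t-1})v_t^\top$ and the use of a vertex of a section of the cube in Section 6. Updates that preserve past feedback appear earlier in Hadiji et al. (2023), and the telescoping increment appears in Kornowski and Shamir (2026). The vertex argument is standard in discrepancy theory (Beck and Fiala, 1981).

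Our two replacements also draw on older ideas. Lemma 2 repeatedly finds a smaller $\ell_\infty$ space inside a hyperplane of a larger one, an elementary instance of the theme of Figiel and Johnson (1980). In Lemma 3, the use of a sum of orthogonal vectors as comparator follows Nemirovski and Yudin (1983). The perpendicular step is familiar from balancing games (Spencer, 1977). Devoting one phase of rounds to each coordinate of the comparator's label resembles the lower bound of Ben-David et al. (2009).

## 2 Problem Setting and Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the probability simplex in $\mathbb R^n$. The symbols $\mathbf 1$, $e_i$, and $\|\cdot\|$ denote the all-one vector, a standard basis vector, and the Euclidean norm. Inequalities between vectors are coordinatewise, and $\log$ is the natural logarithm.

**Setup.** A game is a matrix $A\in[-1,1]^{m\times n}$. In round $t\in[T]$, the maximizing player chooses $x_t\in\Delta_m$, the minimizing player chooses $y_t\in\Delta_n$, and the feedback is $(Ay_t,A^\top x_t)$. The regrets after $H\le T$ rounds are

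$$
\mathsf{Reg}^x_H=\max_{x\in\Delta_m}\sum_{t=1}^H\langle x-x_t,Ay_t\rangle,
\qquad
\mathsf{Reg}^y_H=\max_{y\in\Delta_n}\sum_{t=1}^H\langle x_t,A(y_t-y)\rangle .
$$

Their sum is the *social regret*

$$
\mathsf{Reg}_H=\max_{x\in\Delta_m,\,y\in\Delta_n}\sum_{t=1}^H\bigl(\langle x,Ay_t\rangle-\langle x_t,Ay\rangle\bigr). \tag{1}
$$

We state all bounds for $\mathsf{Reg}_H$. Half of each bound then holds for $\max\{\mathsf{Reg}^x_H,\mathsf{Reg}^y_H\}$.

**No-regret learning and Nash equilibrium.** The *duality gap* of a pair $(x^*,y^*)$ is $\max_x\langle x,Ay^*\rangle-\min_y\langle x^*,Ay\rangle$. By (1), the averages of the first $H$ strategies have gap $\mathsf{Reg}_H/H$. A pair with gap zero is a *Nash equilibrium*, and its *value* is $\langle x^*,Ay^*\rangle$. The *pure* strategies are the standard basis vectors.

**Learning dynamics.** A *deterministic learning dynamic* is any rule that computes $(x_t,y_t)$ from $m,n,T$ and the strategies and feedback of both players in rounds $1,\dots,t-1$.

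## 3 Main Results

The first theorem concerns games in which both players have many actions.

**Theorem 1.** *Let $k,T,m,n$ be positive integers with $k\le T$ and $m,n\ge k2^k+1$. Every deterministic learning dynamic admits a game $A\in[-1,1]^{m\times n}$ that has a pure Nash equilibrium of value zero and on which*

$$
\mathsf{Reg}_H\ge\tfrac12\min\{H,k\}\qquad\text{for all }H\in[T].
$$

This is Theorem 1 of Tsuchiya (2026a), with $1/2$ in place of $1/3$. Section 5 proves it along with the following corollary.

**Corollary 1.** *Let $m,n\ge2$ and $T\ge1$. Every deterministic learning dynamic admits a game on which $\mathsf{Reg}_H\ge\frac14\min\{H,\log_2\min\{m,n\}\}$ for all $H\in[T]$.*

The second theorem, which is Theorem 2 of Tsuchiya (2026a), allows far fewer columns than rows.

**Theorem 2.** *Let $k,T,m,n$ be positive integers with $k\le T$, $m\ge k2^k+1$, and $n\ge16k$, and put*

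$$
c=\min\left\{\frac14,\ \sqrt{\frac1{16k}\log\frac nk}\right\}.
$$

*Every deterministic learning dynamic admits a game $A\in[-1,1]^{m\times n}$ that has a Nash equilibrium $(e_{i_*},y^*)$ of value zero and on which*

$$
\mathsf{Reg}_H\ge\frac c3\min\{H,k\}\qquad\text{for all }H\in[T].
$$

*For $k\le H\le T$, the right-hand side equals $\frac1{12}\min\{k,\sqrt{k\log(n/k)}\}$.*

Section 6 proves this theorem and deduces the optimal rate, in the form of Tsuchiya (2026b, Theorem 4).

**Corollary 2.** *Let $m\ge n\ge2$, $T\ge1$, and $\kappa=\min\{T,n,\log_2m\}$. Every deterministic learning dynamic admits a game on which*

$$
\mathsf{Reg}_T\ge\frac1{384}\min\Bigl\{\kappa,\sqrt{\kappa\log(en/\kappa)}\Bigr\}.
$$

*If moreover $T\ge\log_2m$ and $\log m\le n^\alpha$ with $\alpha\in(0,1)$, then $\mathsf{Reg}_T\ge\frac{\sqrt{1-\alpha}}{384}\sqrt{\log m\log n}$.*

**Remark 1.** The case $k=1$ is immediate. If $m\ge2$, choose $i$ with $x_1(i)\le1/2$, and let $A=(e_i-\mathbf 1)\mathbf 1^\top$. This is legitimate because $x_1$ does not depend on $A$. Then $(e_i,e_1)$ is an equilibrium of value zero, and $\mathsf{Reg}_H=\sum_{t\le H}(1-x_t(i))\ge1/2$ for every $H$.

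## 4 Construction of the Payoff Matrix

This section sets up the framework shared by both proofs. Fix a deterministic learning dynamic and a positive integer $K\le T$.

**Required properties of the payoff matrix.** Call a game $A\in[-1,1]^{m\times n}$ *$(\gamma,K)$-hard* if there are $i_*\in[m]$ and $y^*\in\Delta_n$ such that the play of the dynamic on $A$ satisfies

$$
A^\top e_{i_*}\ge0,\qquad Ay^*\le0,\qquad
\langle e_{i_*},Ay_t\rangle-\langle x_t,Ay^*\rangle=\gamma\quad\text{for all }t\le K. \tag{2}
$$

The first two conditions make $(e_{i_*},y^*)$ an equilibrium of value zero. They also make every summand of (1) nonnegative at this pair. Hence, for all $H\in[T]$ and $k\ge K$,

$$
\mathsf{Reg}_H\ge\gamma\min\{H,K\}\ge\frac{\gamma K}{k}\min\{H,k\}. \tag{3}
$$

**Construction.** We build $A$ while simulating the dynamic.

> **Algorithm 1.** Start with $A_0=0$, $u_0=\mathbf 1\in\mathbb R^m$, and $v_0=\mathbf 1\in\mathbb R^n$. For $t=1,\dots,K$:
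>
> 1. Obtain $(x_t,y_t)$ from the dynamic.
> 2. Pick $u_t$ orthogonal to $x_1,\dots,x_t$, and $v_t$ orthogonal to $y_1,\dots,y_t$.
> 3. Put $A_t=A_{t-1}+B_t$, where $B_t$ is a linear combination of the matrices $u_pv_q^\top$ with $p,q\in\{t-1,t\}$.
> 4. Return the feedback $(A_ty_t,A_t^\top x_t)$.
>
> Output $A=A_K$.

**Lemma 1.** *On the fixed matrix $A$, the dynamic plays the simulated pairs $(x_t,y_t)$ in rounds $1,\dots,K$.*

*Proof.* If $s<t$, then $u_{t-1},u_t$ are orthogonal to $x_s$, and $v_{t-1},v_t$ are orthogonal to $y_s$. Thus $B_ty_s=0$ and $B_t^\top x_s=0$. It follows that $(Ay_s,A^\top x_s)=(A_sy_s,A_s^\top x_s)$, so the simulated feedback is the true feedback for $A$. Since the dynamic is deterministic, the two plays agree round by round. ∎

## 5 Proof of Theorem 1

We generate the vectors $u_t$ by a tournament in which each round of the game merges blocks of coordinates four at a time. For Theorem 1, a second tournament generates the vectors $v_t$.

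### 5.1 Construction of the vectors $u_t$

Let $M=\{1\}\cup[-\frac13,\frac13]$.

**Lemma 2.** *Let $m\ge4^K$ and $u_0=\mathbf 1$. When $x_1,\dots,x_K\in\mathbb R^m$ are revealed one at a time, each $u_t$ can be chosen from $x_1,\dots,x_t$ so that:*

- *(a) $u_t$ is orthogonal to $x_1,\dots,x_t$;*
- *(b) each coordinate $u_t(i)$ is $u_{t-1}(i)$ times a factor in $M$;*
- *(c) some coordinate $i_*$ satisfies $u_t(i_*)=1$ for all $0\le t\le K$.*

*Proof.* Coordinates beyond $4^K$ receive the factor $0$. Cut $[4^K]$ into consecutive intervals of length $4^t$, called *$t$-blocks*. We arrange that the restriction of $u_t$ to each $t$-block has an entry equal to $1$ and is orthogonal to $x_1,\dots,x_t$. This holds for $t=0$.

A $t$-block consists of four $(t-1)$-blocks. Let $a_1,\dots,a_4$ be the inner products of $x_t$ with the restrictions of $u_{t-1}$ to these blocks, numbered so that $|a_1|$ is smallest. Leave the first block unchanged. For $r=2,3,4$, multiply the $r$-th block by

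$$
-\frac{a_1}{3a_r}\in\Bigl[-\frac13,\frac13\Bigr],
$$

or by $0$ if $a_1=0$. The inner product of the whole $t$-block with $x_t$ becomes $a_1-3\cdot a_1/3=0$. Each of the four blocks remains orthogonal to $x_1,\dots,x_{t-1}$, and the first keeps its entry $1$.

This proves (a) and (b), and gives $i_*$ with $u_K(i_*)=1$. A product of factors in $M$ equals $1$ only if every factor does, so (c) follows. ∎

The entries of our matrices are controlled by the inequality

$$
\tfrac12|\lambda-\mu|\le1-|\lambda\mu|\qquad\text{for all }\lambda,\mu\in M. \tag{4}
$$

Both sides vanish if $\lambda=\mu=1$. Otherwise the left side is at most $2/3$ and the right side is at least $2/3$.

### 5.2 Proofs of Theorem 1 and Corollary 1

**Proposition 1.** *If $K\le T$ and $m,n\ge4^K$, there is a $(1,K)$-hard game in which $y^*$ is pure.*

*Proof.* Run Algorithm 1 with both $u_t$ and $v_t$ given by Lemma 2, and with

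$$
B_t=\tfrac12\bigl(u_tv_{t-1}^\top-u_{t-1}v_t^\top\bigr).
$$

If $u_t(i)=\lambda u_{t-1}(i)$ and $v_t(j)=\mu v_{t-1}(j)$ with $\lambda,\mu\in M$, then (4) gives

$$
|B_t(i,j)|=\tfrac12|\lambda-\mu|\,|u_{t-1}(i)v_{t-1}(j)|\le|u_{t-1}(i)v_{t-1}(j)|-|u_t(i)v_t(j)|.
$$

Summing over $t$ shows that $|A(i,j)|\le1$.

Let $i_*$ and $j_*$ be the coordinates given by Lemma 2(c) for the two sequences. The sums defining row $i_*$ and column $j_*$ telescope:

$$
A^\top e_{i_*}=\tfrac12(\mathbf 1-v_K)\ge0,\qquad Ae_{j_*}=\tfrac12(u_K-\mathbf 1)\le0.
$$

By Lemmas 1 and 2(a), the play on $A$ satisfies $\langle x_t,u_K\rangle=\langle y_t,v_K\rangle=0$ for $t\le K$. Thus (2) holds with $y^*=e_{j_*}$ and $\gamma=\frac12+\frac12$. ∎

*Proof of Theorem 1.* By Remark 1, assume $k\ge2$. For $K=\lceil k/2\rceil$ we have $4^K\le2^{k+1}\le k2^k$. Apply Proposition 1 and (3). ∎

*Proof of Corollary 1.* Let $d=\min\{m,n\}$. If $d<4$, use Remark 1. Otherwise apply Proposition 1 and (3) with $K=\min\{T,\lfloor\log_4d\rfloor\}$, and note that $\lfloor\log_4d\rfloor\ge\frac14\log_2d$. ∎

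## 6 Proof of Theorem 2

We keep the tournament for the rows. For the columns, we need a distribution $y^*$ that has the same positive inner product with every $v_t$.

In Euclidean space, one would take orthogonal vectors of equal length and use their sum. To turn such a sum into a distribution, we need it to be bounded in every coordinate. We therefore let each coordinate take values in the plane, where it can move perpendicularly to its running sum. A bounded planar vector is, after scaling, the mean of a distribution on four points. Taking products of these distributions, each factor of four in $n$ pays for one more phase of rounds.

### 6.1 Construction of the vectors $v_t$ and the distribution $y^*$

**Lemma 3.** *Let $K,b,L,G,n$ be positive integers with $K\le bL$, $G\ge4(2K-1)$, and $n\ge4^LG$. When $y_1,\dots,y_K\in\mathbb R^n$ are revealed one at a time, each $v_t\in[-1,1]^n$ can be chosen from $y_1,\dots,y_t$, and orthogonal to them, so that some $y^*\in\Delta_n$ satisfies*

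$$
\langle y^*,v_t\rangle=\frac1{2\sqrt b}\qquad\text{for all }t\in[K].
$$

*Proof.* Let $Q=\{(\pm1,0),(0,\pm1)\}$. Its convex hull contains the disc of radius $1/\sqrt2$ about the origin. Label $4^LG$ of the columns by the pairs $(g,q)$ with $g\in[G]$ and $q=(q_1,\dots,q_L)\in Q^L$. The vectors $v_1,\dots,v_K$ and $y^*$ will vanish on the other columns. Split $[K]$ into $L$ possibly empty *phases* $I_1,\dots,I_L$ of at most $b$ rounds each.

*The vectors.* In round $t\in I_\ell$, we choose planar vectors $w_t(1),\dots,w_t(G)$ as follows. For each $g$, take a unit vector $\xi(g)\in\mathbb R^2$ perpendicular to $\sum_{s\in I_\ell,\,s<t}w_s(g)$. For a vector $h\in[-1,1]^G$ to be determined, set

$$
w_t(g)=h(g)\,\xi(g),\qquad v_t(g,q)=\langle w_t(g),q_\ell\rangle\in[-1,1].
$$

We require

$$
\langle y_s,v_t\rangle=0\quad(s\le t),\qquad\quad
\sum_{g=1}^G\langle w_s(g),w_t(g)\rangle=0\quad(s\in I_\ell,\ s<t). \tag{5}
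$$

These are at most $2K-1\le G/4$ homogeneous linear equations in $h$, so their solutions in $[-1,1]^G$ form a nonempty polytope. At a vertex, $G$ linearly independent constraints are tight, and hence at least $3G/4$ coordinates equal $\pm1$. Since $3/4>1/\sqrt2$, we can scale a vertex down to a solution $h$ with

$$
\sum_{g=1}^G\|w_t(g)\|^2=\|h\|^2=\frac G{\sqrt2}. \tag{6}
$$

*The distribution.* After round $K$, put $z_\ell(g)=\sum_{t\in I_\ell}w_t(g)$. Each summand has length at most $1$ and is perpendicular to the sum of its predecessors. By the Pythagorean theorem, $\|z_\ell(g)\|\le\sqrt b$. Therefore $z_\ell(g)/\sqrt{2b}$ is the mean of some distribution $p_{\ell,g}$ on $Q$. Define

$$
y^*(g,q)=\frac1G\prod_{\ell=1}^Lp_{\ell,g}(q_\ell).
$$

This is a probability distribution. For $t\in I_\ell$, (5) and (6) give

$$
\langle y^*,v_t\rangle
=\frac1{G\sqrt{2b}}\sum_{g=1}^G\langle w_t(g),z_\ell(g)\rangle
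=\frac1{G\sqrt{2b}}\cdot\frac G{\sqrt2}
=\frac1{2\sqrt b}.\qquad∎
$$

### 6.2 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* By Remark 1, assume $k\ge2$. Set

$$
K=\lceil k/2\rceil,\qquad G=4k,\qquad L=\lfloor\log_4(n/k)\rfloor-1\ge1,\qquad b=\lceil K/L\rceil .
$$

Then $4^K\le2^{k+1}\le m$, $2K-1\le k$, and $4^LG\le n$, so Lemmas 2 and 3 apply. Run Algorithm 1 with $u_t$ from Lemma 2, $v_t$ from Lemma 3, and

$$
B_t=\tfrac12(u_t-u_{t-1})v_t^\top .
$$

By (4) with $\mu=1$, we have $|B_t(i,j)|\le|u_{t-1}(i)|-|u_t(i)|$, and so $|A(i,j)|\le1$. Row $i_*$ of $A$ is zero by Lemma 2(c). By Lemma 3 and telescoping,

$$
Ay^*=\gamma(u_K-\mathbf 1)\le0,\qquad\text{where }\gamma=\frac1{4\sqrt b}.
$$

By Lemmas 1 and 2(a), the play on $A$ satisfies $\langle x_t,u_K\rangle=0$ for $t\le K$. Thus $A$ is $(\gamma,K)$-hard.

By (3), it remains to check that $\gamma K\ge ck/3$. If $b=1$, then $\gamma K\ge k/8\ge ck/3$. If $b\ge2$, we use $K\ge(b-1)L+1$ and $\log(n/k)<(L+2)\log4<\frac32(L+2)$ to get

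$$
\frac Kb\ge L-\frac{L-1}b\ge\frac{L+1}2\ge\frac{L+2}3\ge\frac29\log\frac nk .
$$

Since $K\ge k/2$, this gives

$$
\gamma K=\frac14\sqrt{K\cdot\frac Kb}\ \ge\ \frac1{12}\sqrt{k\log\frac nk}\ \ge\ \frac{ck}3.\qquad∎
$$

*Proof of Corollary 2.* If $\kappa<16$, the first claim follows from Remark 1. Otherwise let $k=\lfloor\kappa/16\rfloor$. Then $k\le T$, $n\ge16k$, and $m\ge2^{16k}\ge k2^k+1$. Also $k\ge\kappa/32$ and $n/k\ge en/\kappa$, so Theorem 2 with $H=T$ gives the first claim.

Under the additional assumptions, $\log m\le\kappa\le\log_2m\le en^\alpha$. Hence $\kappa\ge\sqrt{\log m\log n}$ and $\kappa\log(en/\kappa)\ge(1-\alpha)\log m\log n$, which gives the second claim. ∎

## 7 Discussion

We close with a consequence for query complexity and a limitation of the method.

**Query complexity of approximate Nash equilibria.** A query at $(x,y)\in\Delta_m\times\Delta_n$ returns $(Ay,A^\top x)$. Tsuchiya (2026a) shows that, for $m,n\ge4$, a deterministic algorithm needs $\frac1{48}\log_2\min\{m,n\}$ queries to guarantee duality gap at most $1/6$. Proposition 1 improves both constants.

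**Corollary 3.** *If a deterministic algorithm makes $N$ queries and outputs a pair with duality gap less than $1$ on every $A\in[-1,1]^{m\times n}$, then $N\ge\lfloor\log_4\min\{m,n\}\rfloor$.*

*Proof.* Otherwise $m,n\ge4^{N+1}$. Apply Proposition 1 with $K=T=N+1$ to the dynamic that plays the queries and then the output. By (2) with $t=N+1$, the output has gap at least $1$, a contradiction. ∎

**Open problem.** Our matrices depend on the strategies actually played, so the proof does not cover randomized dynamics. Wu and Fang (2026) give randomized query lower bounds in terms of the accuracy. To our knowledge, the question of Tsuchiya (2026a) whether $\Omega(\sqrt{\log m\log n})$ holds for randomized dynamics remains open.
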